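# Convex Clustering in Panel Quantile Regression: A Sharp Threshold for Collapse to the Pooled Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Volgushev (2019) estimate grouped fixed effects in panel quantile regression by adaptive convex clustering followed by an information criterion. They prove an oracle property when the number of individuals $n$ is polynomial in the number of periods $T$. We show that the property extends to $\log n\le c_0T$, and that this order cannot be improved. Suppose that the members of a group share a distribution with finite variance and a regular, unbounded upper tail. If $\log n\ge c_1T$ and $T$ exceeds a constant, then every partition on the regularization path either has more than $T$ groups or puts nearly everybody in one group. With a penalty of the size required by their theory, the criterion then prefers pooled quantile regression to every other fit on the path. For median regression with two groups, a categorical covariate and independent symmetric errors, and with the criterion minimized over the whole path, we find the exact value of $(\log n)/T$ that separates consistency from this collapse.

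## 1. Introduction

Grouped fixed effects offer a compromise between ignoring individual heterogeneity and giving each individual a parameter of its own; see Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016). Their theory usually concerns long panels, while many microeconomic panels have far more individuals than periods. It is therefore useful to know how wide a panel a method can tolerate, and what happens beyond that point.

We study this question for the quantile regression method of Gu and Volgushev (2019). It starts from the fixed effects estimator (Koenker, 2004; Kato, Galvao and Montes-Rojas, 2012) and adds the convex clustering penalty of Hocking et al. (2011), with adaptive weights in the manner of Zou (2006). Each resulting partition is refitted, and an information criterion chooses among them. Their high-level grouping theorem assumes $\log n=o(T)$, and their oracle theorem for the complete procedure assumes that $n$ is polynomial in $T$.

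One might expect a violation of these conditions to cost only a few classification errors. For least squares $k$-means, Dzemski and Okui (2021) show that a small fraction of such errors does not even affect the limit distribution. We find that the present procedure can lose the group structure altogether.

Our contribution has three parts. First, the oracle property holds for $\log n\le c_0T$ under the original distributional assumptions. Second, under an additional condition on the group distributions, the procedure selects a single group whenever $\log n\ge c_1T$ and $T$ exceeds a constant. This includes fixed $T$ with $n\to\infty$. Third, in a two-group median regression model we compute the exact critical value of $(\log n)/T$. When covariates are strongly related to the groups, the collapse occurs even though the preliminary estimates form two tight, well separated clusters.

The closest results we know concern unweighted convex clustering with squared loss. Radchenko and Mukherjee (2017) show that its path peels tiny clusters off the tails of a distribution, and propose to ignore such splits. Peeling is also the source of the failure studied here. Dunlap and Mourrat (2024) show that, for two nearby balls in dimension at least two, there is one cluster above a critical tuning value and at least three below it. Their theorem leaves a shrinking window around that value open. Our results cover all tuning values simultaneously, which is needed because the criterion could select a value in such a window. They also allow for regression coefficients and for unbounded, data-dependent weights.

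Two ideas are borrowed. The dual certificate in Theorem 3.1 is of the kind used by Panahi et al. (2017) and Sun, Toh and Yuan (2021). The link between level sets and graph cuts is classical (see Chambolle and Darbon, 2009). The lower bounds rest on a feature of the check function: the score of an individual lies on a lattice unless one of its residuals vanishes.

Section 2 describes the procedure and Section 3 states the results. Section 4 records the optimality conditions, Section 5 gives an example, and Section 6 concludes. Proofs are in Section 7.

## 2. Methodology

The observations $(X_{it},Y_{it})\in\mathbb R^d\times\mathbb R$, $i\le n$, $t\le T$, are independent, with law $P_i$ for individual $i$. The conditional $\tau$-quantile of $Y_{it}$ given $X_{it}=x$ is
$$\alpha_{0i}+x^\top\beta_0. \tag{1}$$
Let $\rho_\tau(v)=v(\tau-1\{v<0\})$ and $L_i(a,b)=T^{-1}\sum_t\rho_\tau(Y_{it}-a-X_{it}^\top b)$.

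Write $u_i(b)$ for the $\lceil\tau T\rceil$-th smallest of the numbers $Y_{it}-X_{it}^\top b$. The preliminary fixed effects estimator consists of a minimizer $\check\beta$ of $\sum_iL_i(u_i(b),b)$ and the intercepts $u_i=u_i(\check\beta)$. We break ties by taking the $\check\beta$ of smallest norm. For $\ell>0$ the penalized estimator $(\hat\alpha,\hat\beta)$ minimizes
$$\sum_iL_i(\alpha_i,\beta)+\frac{\ell}{n}\sum_{i<j}w_{ij}|\alpha_i-\alpha_j|,\qquad w_{ij}=(u_i-u_j)^{-2}. \tag{2}$$
This is the objective of Gu and Volgushev with their $\lambda$ equal to $\ell T/(2n)$.

Individuals with equal $\hat\alpha_i$ form an estimated group. For each $\ell$ in a grid, the model is refitted without penalty, with one intercept per estimated group. The output $(\hat K^{IC},\hat\alpha^{IC},\hat\beta^{IC})$ is the refit that minimizes
$$IC=T\sum_iL_i(\alpha_i,\beta)+\hat Cp_{n,T}\times(\text{number of groups}).$$
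The refit with one group is the *pooled* estimator. The refit with the true groups is the *oracle* estimator.

The optimal value of (2) is piecewise affine in $\ell$, with finitely many pieces. We call a grid *exhaustive* if it contains an interior point of each piece. This formalizes the recommendation to use a very fine grid.

## 3. Theoretical analysis

Let $Z_{it}=(1,X_{it}^\top)^\top$. The following conditions are implied by those of Gu and Volgushev and are assumed throughout.

- **(C)** There are fixed values $\alpha_{(1)}<\dots<\alpha_{(K)}$ and a partition $I_1,\dots,I_K$ of the individuals with $\alpha_{0i}=\alpha_{(k)}$ on $I_k$ and $|I_k|/n\to\mu_k>0$.
- **(A1)** $\|Z_{it}\|$ is uniformly bounded, and the eigenvalues of $E[Z_{it}Z_{it}^\top]$ are uniformly bounded away from zero.
- **(A2)** The conditional densities $f_i(y|x)$ and their derivatives in $y$ are uniformly bounded.
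- **(A3)** $f_i(\alpha_{0i}+x^\top\beta_0\,|\,x)$ is uniformly bounded away from zero.

Their conditions on the information criterion imply the next one.

- **(P)** $\hat Cp_{n,T}/n\to\infty$ and $\hat Cp_{n,T}/(nT)\to0$ in probability.

We write "w.h.p." for "with probability tending to one as $n\to\infty$".

### 3.1. Analysis for general designs

**Theorem 3.1.** *There are constants $c_0,C_0>0$ such that the following holds if $n\to\infty$ and $\log n\le c_0T$. W.h.p., for every $\ell$ in the nondegenerate interval*
$$C_0(\log n/T)^{3/2}\le\ell\le1/C_0,$$
*every minimizer of (2) has exactly the groups $I_1,\dots,I_K$. If the grid contains such an $\ell$ and (P) holds, the output equals the oracle estimator w.h.p.*

For the converse we add a condition on the group distributions.

- **(H)** All members of $I_k$ have the same law $P_{(k)}$, which does not depend on $n,T$ and has $EY^2<\infty$. The function $G(y)=\max_kP_{(k)}(Y>y)$ is positive, and $\log G(y+1)/\log G(y)\to1$ as $y\to\infty$.

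The tail conditions hold, for instance, in location models with bounded covariates and normal or Student $t_3$ errors.

**Theorem 3.2.** *Assume (H). There are constants $c_1,C_1,T_0$ such that, if $n\to\infty$ and $T_0\le T\le(\log n)/c_1$, then w.h.p.*

> **(D)** *for every $\ell>0$, every minimizer of (2) either has more than $T$ groups or has a group with at least $n(1-4T^{-40})$ members.*

*If in addition $\hat Cp_{n,T}\ge C_1n$ w.h.p. and the grid includes a value giving one group, then w.h.p. $\hat K^{IC}=1$ and the output is the pooled estimator.*

The exponent 40 is only a convenient choice. Statement (D) does not involve the criterion, so no other rule for choosing $\ell$ can produce a useful partition with at most $T$ groups. The preliminary slope $\check\beta$ remains consistent under (H) whenever $n,T\to\infty$ (Lemma 7.1).

**Remark.** The recommended $p_{n,T}=nT^{1/4}/10$ meets the penalty condition for large $T$ if $\hat C$ is bounded away from zero. Like Gu and Volgushev, we treat this bound as an assumption. It needs attention in wide panels, because their $\hat C$ is computed from residuals that have an atom of mass about $1/T$ at zero.

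### 3.2. The exact threshold for two groups

Consider the following design.

- **(S)** $K=2$, $\tau=1/2$ and $Y_{it}=\alpha_{0i}+X_{it}^\top\beta_0+\varepsilon_{it}$. The errors are independent of the covariates and have a common positive symmetric density $f$, with distribution function $F$. The covariate takes as values the zero vector and the $d$ unit vectors, with probabilities $\pi_k(x)>0$ in group $k$.

A binary treatment whose frequency differs between groups is the leading case. Put $\Delta=\alpha_{(2)}-\alpha_{(1)}$, and define $m(x)\in(\alpha_{(1)},\alpha_{(2)})$ by
$$\sum_{k=1}^2\mu_k\pi_k(x)\{F(m(x)-\alpha_{(k)})-1/2\}=0. \tag{3}$$
The pooled fit at $x$ is a sample median and converges to $m(x)+x^\top\beta_0$. Since $m(x)$ is strictly increasing in $\pi_2(x)/\pi_1(x)$, the pooled slope is inconsistent exactly when $\pi_1\ne\pi_2$.

Let $\mathrm{kl}(x,q)$ be the Kullback–Leibler divergence between Bernoulli laws. Let $\mathrm{kl}_+(x,q)$ equal $0$ for $x\le q$, $\mathrm{kl}(x,q)$ for $q<x\le1$, and $\infty$ for $x>1$. For $k=1,2$ and $R\ge0$ define
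$$g_k=\sum_x\pi_k(x)\,|F(m(x)-\alpha_{(k)})-1/2|,\qquad J(R)=\mathrm{kl}(1/2,F(R)),$$
$$h_k(R)=\Delta^2\Big\{\frac{g_{3-k}}{R^2}+\frac{g_k}{(R+\Delta)^2}\Big\},\qquad q_k(R)=1-\frac{1/2-g_k}{F(R)},$$
and $D_k(R)=\frac12\mathrm{kl}_+(2h_k(R),q_k(R))$. The critical value is
$$c^*=\min_{k=1,2}\ \inf\{J(R)+D_k(R):\ D_k(R)\le J(R)\}. \tag{4}$$
The function $J$ increases continuously from $0$ to $\infty$. The function $D_k$ is nonincreasing, infinite near zero, and zero for large $R$. Hence $0<c^*<\infty$.

**Theorem 3.3.** *Assume (H), (S) and (P), and let the grid be exhaustive. Let $n,T\to\infty$ with $(\log n)/T\to c\in[0,\infty]$.*

*(a) If $c<c^*$, then in probability*
$$\hat\beta^{IC}\to\beta_0,\qquad \frac1n\sum_i\min(1,|\hat\alpha_i^{IC}-\alpha_{0i}|)\to0.$$

*(b) If $c>c^*$, then w.h.p. (D) holds and $\hat K^{IC}=1$. Consequently $x^\top(\hat\beta^{IC}-\beta_0)\to m(x)-m(0)$ in probability for each covariate value $x$, and $\hat\beta^{IC}$ is inconsistent if $\pi_1\ne\pi_2$.*

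Formula (4) has the following interpretation. About $ne^{-TJ(R)}$ preliminary estimates lie at distance $R$ from their group's value. On the side away from the other group, a fraction $e^{-TD_k(R)}$ of these individuals pull hard enough to stay detached when the two groups merge. Their neighbours hold them back if more than about $\sqrt n$ estimates lie nearby. Detachment therefore requires $J+D_k<c<2J$, which explains the constraint in (4).

## 4. Details on the optimization problem

Consider numbers $\psi_{it}\in[\tau-1,\tau]$ and $z_{ij}=-z_{ji}\in[-1,1]$ satisfying
$$s_i:=\frac1T\sum_t\psi_{it}=\frac\ell n\sum_{j\ne i}w_{ij}z_{ij},\qquad \sum_{i,t}\psi_{it}Z_{it}=0. \tag{5}$$
Then (2) is everywhere at least $T^{-1}\sum_{i,t}\psi_{it}Y_{it}$. Equality holds at $(\alpha,\beta)$ exactly when

- $\psi_{it}=\tau$ at positive residuals and $\psi_{it}=\tau-1$ at negative residuals;
- $z_{ij}=\operatorname{sgn}(\alpha_i-\alpha_j)$ whenever $\alpha_i\ne\alpha_j$.

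By linear programming duality some $(\psi,z)$ attains the optimal value. It satisfies these sign conditions at *every* minimizer. We call $s_i$ the score of individual $i$.

For a set $S$ of individuals let $s(S)=\sum_{i\in S}s_i$ and $W(S)=\sum_{i\in S,j\notin S}w_{ij}$. Summing (5) gives
$$|s(S)|\le\frac\ell nW(S)\ \text{ for all }S,\qquad s(S)=\frac\ell nW(S)\ \text{ for }S=\{i:\hat\alpha_i>v\}. \tag{6}$$
We call sets of the second kind level sets. Since $|s_i|\le1$ and $s(S)=-s(S^c)$, a level set and its complement satisfy
$$\ell\,W(S)/n\le\min(|S|,|S^c|). \tag{7}$$

Finally, take a minimizer at an interior point of an affine piece of the optimal value. Its objective is affine in $\ell$, dominates the optimal value, and touches it at that point. It is therefore a minimizer on the whole closed piece.

## 5. Example

In design (S) take $d=1$, $\mu_1=\mu_2=1/2$ and $\pi_1(1)=\pi_2(0)=\pi$. For standard normal errors and $\Delta=1$, evaluating (4) gives $c^*\approx0.21$ at $\pi=1/2$ and $c^*\approx0.10$ at $\pi=1/10$. In the second case the slope bias after the collapse is about $0.82$.

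**Corollary 5.1.** *In this example, with $F$ and $\Delta$ fixed and under the assumptions of Theorem 3.3,*
$$c^*\sim2\{f(0)^2\Delta^2(2F(\Delta)-1)\,\pi\}^{2/3}\qquad\text{as }\pi\to0.$$
*For every $r>0$ there are $\pi,c>0$ such that, if $(\log n)/T\to c$, then w.h.p.*
$$\max_i|u_i-\alpha_{0i}|\le r,\qquad \hat K^{IC}=1,\qquad \hat\beta^{IC}-\beta_0\ge\Delta-r.$$

For $r<\Delta/4$, cutting the preliminary estimates at their largest gap classifies every individual correctly. The collapse is thus caused by the procedure, and not by a lack of information in the data.

## 6. Conclusions and future extensions

The growth condition in the oracle theorem of Gu and Volgushev can be relaxed from polynomial to exponential, and no further. The lower bounds concern their procedure and do not apply to all estimators.

Several questions remain. We have not treated $c=c^*$, and between $c_0$ and $c^*$ we prove consistency only. The exact constant for more groups or other quantiles is open, and we have not tried to make $T_0$ small. Ignoring small clusters before applying the criterion, following Radchenko and Mukherjee (2017), is a natural repair that we have not analyzed.

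## 7. Proofs

The letter $C$ denotes positive constants that may depend on the design but not on $n,T,\ell$. Let $\mathbb P_i$ be the empirical law of individual $i$ and $\gamma_{0i}=(\alpha_{0i},\beta_0)$. For a parameter $(\alpha,\beta)$ put
$$r_i=\|(\alpha_i,\beta)-\gamma_{0i}\|,\qquad \mathcal E=\frac1n\sum_i\{L_i(\alpha_i,\beta)-L_i(\gamma_{0i})\}.$$

We use two consequences of continuity of the responses.

**(F1)** Almost surely no hyperplane $y=a+x^\top b$ contains more than $d+1$ observations. Indeed, any $d+2$ of the $Z_{it}$ are linearly dependent, and the responses satisfy the same linear relation with probability zero.

**(F2)** Let $\mathcal D$ be generated by all covariates and all differences $Y_{it}-Y_{i1}$. Then $\check\beta$ and all $Y_{it}-u_i$ are $\mathcal D$-measurable. Given $\mathcal D$, the $u_i$ are therefore independent, with densities proportional to $y\mapsto\prod_tf_i(y+Y_{it}-u_i\,|\,X_{it})$. In particular, the $w_{ij}$, $i<j$, are almost surely linearly independent over $\mathbb Q$. This is because a nontrivial combination has a pole, and so is a nonzero rational function of $u$.

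Next let
$$\delta_i=\sup_\gamma\big\|(\mathbb P_i-P_i)[Z(1\{Y\le Z^\top\gamma\}-\tau)]\big\|.$$
The tail bound for bounded VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.9) gives $P(\delta_i>x)\le Ce^{-Tx^2/C}$ for all $x>0$.

By (A1)–(A3), the Hessian of $EL_i$ is uniformly positive definite near $\gamma_{0i}$. By convexity, $EL_i(\alpha_i,\beta)-EL_i(\gamma_{0i})\ge2\kappa\min(r_i^2,r_i)$ for some $\kappa>0$. Integrating the gradient along a segment shows that the sample difference deviates from this population difference by at most $\delta_ir_i$. Hence, if $\delta_i\le\kappa$,
$$L_i(\alpha_i,\beta)-L_i(\gamma_{0i})\ge\kappa\min(r_i^2,r_i)-C\delta_i^2. \tag{8}$$
By (F1), at any minimizer of (2),
$$\Big\|\frac1T\sum_t\psi_{it}Z_{it}-P_i\big[Z(\tau-1\{Y\le\hat\alpha_i+X^\top\hat\beta\})\big]\Big\|\le\delta_i+C/T. \tag{9}$$
Similarly $\mathbb P_i(Y\le u_i+X^\top\check\beta)=\tau+O(1/T)$. So (A2) and (A3) give
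$$|u_i-\alpha_{0i}|\le C(\delta_i+\|\check\beta-\beta_0\|+1/T) \tag{10}$$
whenever the right side is below a sufficiently small constant.

### 7.1. Proof of Theorem 3.1

**Step 1: recovery of the groups.** W.h.p. $\max_i\delta_i\le\eta:=C\sqrt{\log n/T}$, which is small if $c_0$ is small. The preliminary fit has $\mathcal E\le0$. By (8) and (10), $\max_i|u_i-\alpha_{0i}|\le C\eta$. Thus $w_{ij}\le C$ between groups and $w_{ij}\ge1/(C\eta^2)$ within groups.

Minimize (2) over vectors $\alpha$ that are constant on each $I_k$, and let $r=\max_ir_i$ at a solution. Comparison with the true parameter gives $\min(r^2,r)\le C(\eta^2+\ell r)$. For small $\eta$ and $\ell$ it follows that $r\le C(\eta+\ell)$, and the $K$ intercepts are distinct.

The optimality conditions of this restricted problem provide $\psi$, with the required signs and $\sum\psi_{it}Z_{it}=0$, such that
$$e_i=s_i-\frac\ell n\sum_{j\notin I_k}w_{ij}\operatorname{sgn}(\alpha_i-\alpha_j),\qquad i\in I_k,$$
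sums to zero over each $I_k$. As in (9), $|e_i|\le C(\eta+\ell)$. For $i,j\in I_k$ set
$$z_{ij}=\frac{n(e_i-e_j)}{\ell\,|I_k|\,w_{ij}},$$
and between groups set $z_{ij}=\operatorname{sgn}(\alpha_i-\alpha_j)$. Then (5) holds. Within groups, $|z_{ij}|\le C(\eta^3/\ell+\eta^2)<1$ if we choose $C_0$ large and then $c_0$ small.

By Section 4, every minimizer of (2) is constant on each $I_k$. It therefore solves the restricted problem and has exactly the true groups.

**Step 2: selection.** The oracle fit has $\mathcal E\le0$. By (8), no fit improves on its total loss by more than $CT\sum_i\delta_i^2=O_P(n)$. By (P), partitions with more than $K$ groups are rejected w.h.p.

Suppose a partition with at most $K$ groups has $IC$ no larger than the oracle's. Its refit has $\mathcal E\le K\hat Cp_{n,T}/(nT)=o_P(1)$. By (8), every $I_k$ contains an individual with $r_i\le C\eta+o_P(1)$. So there are exactly $K$ fitted intercepts, one near each $\alpha_{(k)}$, and the slope is near $\beta_0$.

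By (8) and the Lipschitz property of $L_i$, each member of $I_k$ has strictly smaller loss at the intercept near $\alpha_{(k)}$ than at any other. Unless the partition is the true one, reassigning individuals to their true groups strictly lowers the loss. This contradicts the assumed inequality for $IC$. $\square$

### 7.2. Proof of Theorem 3.2

We first state three lemmas, whose proofs follow that of the theorem. They assume (H), $n\to\infty$ and $T\ge T_0$. Put
$$B=\{i:\delta_i\le T^{-1/4}\},\qquad N=nT^{-40},\qquad \mu=\min_k\mu_k.$$

**Lemma 7.1.** *The following hold w.h.p.*

*(i) $|B^c|\le N$, and $T^{-1}\sum_{i\in S}\sum_t(1+|Y_{it}|)\le C\sqrt{n|S|}$ for every $S$.*

*(ii) For every parameter, $\mathcal E\ge\kappa n^{-1}\sum_{i\in B}\min(r_i^2,r_i)-CT^{-1/2}$.*

*(iii) $\|\check\beta-\beta_0\|+\max_{i\in B}|u_i-\alpha_{0i}|\le CT^{-1/4}$.*

*(iv) All penalized and refitted solutions have $|\mathcal E|\le C$ and slope bounded by $C$. Any of their intercepts shared by at least $\mu n/2$ individuals is bounded by $C$.*

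**Lemma 7.2.** *On the event of Lemma 7.1, the following hold uniformly over $\ell$ and sets $S$ satisfying (7).*

*(i) There is a constant $\ell_1$ such that $\ell\ge\ell_1$ implies $\min(|S|,|S^c|)\le2N$.*

*(ii) Let $T\to\infty$ and let $\ell$ be bounded away from zero. Then $S$ differs from a union of true groups by $o(n)$ individuals. For large $n$, if $|S|\le\mu n/3$ then $|S|\le2N$.*

For a group $k$ with conditional density $f_{(k)}$, and for $\Lambda\ge1$, let
$$\mathcal O=\{(x,v):|v|\le\sqrt\Lambda,\ f_{(k)}(v|x)\ge1/\Lambda\}.$$
Then $P_{(k)}(\mathcal O^c)\le C/\Lambda+2/\sqrt\Lambda\le C\Lambda^{-1/2}$.

**Lemma 7.3.** *Fix $\epsilon,\delta>0$. Let $k$, $\Lambda$, a number $y$ and a set of samples $E\subset\mathcal O^T$ be deterministic, possibly depending on $n$. Suppose that*
$$\Lambda\to\infty,\qquad T\le\Lambda\le n^{\epsilon/10},\qquad P_{(k)}^T(E)\ge n^{\epsilon-1},$$
*and that $\#\{j:u_j>y\}\le n^{1/2-\epsilon}$ w.h.p. Then w.h.p. there is a nonempty set $V\subset I_k$ with the following properties.*

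*(i) For each $i\in V$, adding some constant of size at most $\Lambda^{-3}$ to its responses puts its sample in $E$, and*
$$\sum_{j\ne i:\,u_j>y}w_{ij}\le n^{1-\epsilon}.$$

*(ii) Suppose $u_i\ge y+\delta$ on $V$. If a minimizer with $0<\ell\le\ell_1$ has a level set that contains $V$ and has at most $n\Lambda^{-10}$ members, then it has more than $T$ groups.*

**Proof of Theorem 3.2.**

**Step 1: large tuning parameters.** Suppose that all level sets of a minimizer satisfy $\min(|S|,|S^c|)\le2N$. Then at most $2N$ intercepts lie on either side of the median intercept, so one group has at least $n-4N$ members. By Lemma 7.2(i), this proves (D) for $\ell\ge\ell_1$.

**Step 2: outlying individuals.** Put $\bar\tau=1-\tau$ and $\eta=\min(\tau,\bar\tau)/8$. Fix $\delta$ with $\ell_1/\delta^2\le\eta/2$. Let $C_2$ bound $|X_{it}^\top b|$ for the preliminary slope and all penalized slopes $b$. Choose $y_1$ with $G(y_1)^{\bar\tau T}=n^{-2/3}$, let $k$ attain the maximum defining $G(y_1)$, and set
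$$y=y_1-1-C_2-\delta,\qquad \Lambda=\max\{T,G(y_1)^{-3}\},\qquad \epsilon=1/20.$$
Since $G(y_1)^{-3}=n^{2/(\bar\tau T)}$, we have $\Lambda\to\infty$, and $\Lambda\le n^{\epsilon/10}$ for large $n$ if $T_0\ge400/\bar\tau$. Taking $c_1$ large makes $y_1$ as large as we wish. By (H) we may thus assume
$$P_{(k)}(\mathcal O^c)\le G(y_1)/2,\qquad G(y-C_2)\le G(y_1)^{0.99},\qquad 2^T\le n^{0.01}.$$

Let $E$ consist of the samples in $\mathcal O^T$ with at least $(\bar\tau+\eta)T$ responses above $y_1$. Prescribing which responses these are gives
$$P_{(k)}^T(E)\ge2^{-T}G(y_1)^{5\bar\tau T/4}=2^{-T}n^{-5/6}\ge n^{\epsilon-1}.$$
Call an individual *high* if at least $(\bar\tau-\eta)T$ of its responses exceed $y-C_2$. The probability of this is at most
$$2^TG(y-C_2)^{7\bar\tau T/8}\le n^{-0.56}.$$
So w.h.p. at most $n^{0.45}$ individuals are high, and all others have $u_j\le y$. Lemma 7.3 applies. Each member of $V$ has at least $(\bar\tau+\eta)T$ responses above $y_1-1$, and hence $u_i\ge y+\delta$.

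**Step 3: small tuning parameters.** Take any minimizer with $\ell\le\ell_1$ and let $S=\{j:\hat\alpha_j>y\}$. A member of $S$ that is not high has at least $(\tau+\eta)T$ negative residuals, so its score is at most $-\eta$. Since $s(S)\ge0$ by (6),
$$|S|\le(1+1/\eta)n^{0.45}\le n\Lambda^{-10}.$$
For $i\in V$, (5) and Lemma 7.3(i) give $s_i\le\ell_1(\delta^{-2}+n^{-\epsilon})<\eta$. If $\hat\alpha_i\le y$, at least $(\bar\tau+\eta)T$ residuals of $i$ would be positive, giving $s_i\ge\eta$. Hence $V\subset S$, and there are more than $T$ groups by Lemma 7.3(ii). This proves (D).

**Step 4: selection.** By Lemma 7.1(iv), a partition with more than $T$ groups improves the pooled total loss by at most $CnT$. It adds at least $C_1nT$ to the penalty.

Any other partition on the path has a group containing all but $4N$ individuals. The refitted intercept of this group and the refitted slope are bounded. Giving that intercept to everybody raises the total loss by at most $CT\sqrt{nN}\le Cn$, by Lemma 7.1(i). If the partition has two or more groups, it adds at least $C_1n$ to the penalty. For large $C_1$ the pooled fit therefore has strictly smaller $IC$ in both cases. $\square$

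**Proof of Lemma 7.1.** The variable $|B^c|$ is a sum of independent indicators with mean and variance at most $Cne^{-\sqrt T/C}\le N/2$. Chebyshev's inequality gives $P(|B^c|>N)\le C/n$. The rest of (i) follows from Cauchy–Schwarz and the law of large numbers for $Y_{it}^2$.

For (ii), use (8) on $B$, and use $L_i\ge0$ together with (i) on $B^c$. The preliminary fit has $\mathcal E\le0$, so (ii) and (10) give (iii). Comparison with $\alpha\equiv0$, $\beta=\beta_0$ shows that every penalized or refitted solution has $\mathcal E\le\max_k|\alpha_{(k)}|$. Now (ii) gives (iv). $\square$

**Proof of Lemma 7.2.** We may assume $|S|\le n/2$. Weights within $B$ are at least $1/C$, so $W(S)\ge n|S\cap B|/C$. By (7), $|S\cap B|\le C|S|/\ell$. For large $\ell$ this is at most $|S|/2$, which forces $|S|\le2|B^c|$. This proves (i).

Weights within $B_k=B\cap I_k$ are at least $\sqrt T/C$. The same argument gives
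$$\sum_k\min(|S\cap B_k|,|B_k\setminus S|)\le\frac{C|S|}{\ell\sqrt T}.$$
This proves the first claim of (ii). If $|S|\le\mu n/3$, the left side equals $|S\cap B|$, and the second claim follows as before. $\square$

**Proof of Lemma 7.3.** Divide the line into intervals of length $\Lambda^{-3}$. Let $\mathcal G$ be generated by $\mathcal D$ and by the intervals containing the $u_i$. Given $\mathcal G$, the $u_i$ are independent.

Call $i\in I_k$ a *candidate* if some common shift of its responses puts its sample in $E$ while keeping $u_i$ in its interval. This property is determined by $\mathcal G$. For a candidate, (A2) and the definition of $\mathcal O$ show that each of the $T$ factors in (F2) varies over the interval by a factor $1+O(\Lambda^{-2})$. Since $T\le\Lambda$, the conditional density of $u_i$ is at most $2\Lambda^3$.

W.h.p. at least $n^\epsilon/C\ge\Lambda^{10}/C$ members of $I_k$ have their sample in $E$, and all of them are candidates. As $\check\beta$ is bounded, candidates have $|u_i|\le\Lambda$ and occupy at most $C\Lambda^4$ intervals. We can therefore choose, as a function of $\mathcal G$, a set $V$ of $(d+1)T+2$ candidates in one interval. Except with probability $4|V|^2\Lambda^{-3}\to0$,
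$$\Lambda^{-6}\le|u_i-u_{i'}|\le\Lambda^{-3}\qquad\text{for distinct }i,i'\in V. \tag{11}$$

For any $M$ points $x_j$ and any $A>0$, the set $\{x:\sum_j(x-x_j)^{-2}>A\}$ has length at most $4M/\sqrt A$. To see this, remove the intervals of radius $A^{-1/2}$ around the points and apply Markov's inequality to the remainder. Apply this with $M\le n^{1/2-\epsilon}$ and $A=n^{1-\epsilon}$, conditionally on $\mathcal G$ and $(u_j)_{j\ne i}$. The inequality in (i) then fails for some $i\in V$ with probability at most $8|V|\Lambda^3n^{-\epsilon/2}+o(1)\to0$.

For (ii), let $S$ be the level set, and put
$$B'=\{j\notin S:u_j\le y\},\qquad \phi(x)=\frac1n\sum_{j\in B'}(x-u_j)^{-2}.$$
For $i\in V$ and $j\in B'$ we have $z_{ij}=1$. By (5) and (i),
$$|s_i/\ell-\phi(u_i)|\le n^{-\epsilon}+\delta^{-2}\Lambda^{-10}\le C\Lambda^{-10}.$$
The set $B'$ contains at least $n/2$ members of $B$, whose $u_j$ are bounded. Thus $\Lambda^{-3}/C\le-\phi'\le2\delta^{-3}$ between the points $u_i$, $i\in V$. With (11), for large $n$ and distinct $i,i'\in V$,
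$$0<\ell\Lambda^{-9}/C\le|s_i-s_{i'}|\le C\ell_1\Lambda^{-3}<1/T.$$

An individual with no zero residual has $s_i\in\tau+\mathbb Z/T$. So at most one member of $V$ has no zero residual, and at least $(d+1)T+1$ members have one. By (F1), each estimated group contains at most $d+1$ zero residuals. Hence there are more than $T$ groups. $\square$

### 7.3. Proof of Theorem 3.3

The case $c=\infty$ follows from Theorem 3.2. The case $c=0$ follows from Theorem 3.1, since by Section 4 an exhaustive grid yields the true partition. Let $0<c<\infty$, and work on the event of Lemma 7.1.

By (3), $\mu_1g_1=\mu_2g_2$. Define
$$\ell^*=\Delta^2g_2/\mu_1=\Delta^2g_1/\mu_2,\qquad H(y)=\sum_k\mu_k(y-\alpha_{(k)})^{-2}.$$
Then $\ell^*H(y)\ge h_k(|y-\alpha_{(k)}|)$, with equality when $y$ lies on the side of $\alpha_{(k)}$ away from the other group. We need two more lemmas, proved after the theorem.

**Lemma 7.4.** *There is a set $S_0$ with $S_0\cap B=I_2\cap B$ and $W(S_0)=n^2\{\mu_1\mu_2/\Delta^2+o(1)\}$.*

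**Lemma 7.5.** *Let $c<c^*$. W.h.p. the following holds. If $s_i=T^{-1}\sum_t\psi_{it}$, where $\psi$ satisfies the sign conditions at the pooled fit, and $\ell\ge\ell^*-o(1)$, then $|s(S)|<\ell W(S)/n$ for every $S$ with $0<|S|\le2N$.*

**Proof of part (a).**

**Step 1: the first split separates the groups.** Let $\bar\ell$ be the smallest value at which the pooled fit minimizes (2), and take $(\psi,z)$ at $\bar\ell$. By (9), $s(S_0)/n\to\mu_2g_2$. By (6) and Lemma 7.4, $\bar\ell\ge\ell^*-o(1)$.

The grid contains a point of the affine piece that ends at $\bar\ell$. Its minimizer $\hat\alpha$ is not constant and is also optimal at $\bar\ell$. Let $S$ be a nonempty proper level set of $\hat\alpha$. Both $S$ and $S^c$ give equality in the first relation of (6). By Lemmas 7.5 and 7.2(ii), $S$ differs from $I_1$ or from $I_2$ by $o(n)$ individuals.

Assigning the two true intercepts to $S$ and $S^c$, with slope $\beta_0$, shows that the refit of this partition has $\mathcal E\le o(1)$.

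**Step 2: the first split has at most $d+2$ groups.** By (F1) at the pooled fit, $s_i$ is rational for all but $d+1$ individuals. If $\hat\alpha$ had at least $d+3$ groups, two of them, $A$ and $A'$, would have rational total scores. By (5),
$$s(A)=\frac{\bar\ell}n\,\omega(A),\qquad \omega(A)=\sum_{i\in A,\,j\notin A}w_{ij}\operatorname{sgn}(\hat\alpha_i-\hat\alpha_j),$$
and likewise for $A'$. By (F2), $\omega(A')\ne0$. Hence $\omega(A)$ is a rational multiple of $\omega(A')$. But the weights between $A$ and a third group occur only in $\omega(A)$, which contradicts (F2).

It follows that the selected fit has $\mathcal E\le o(1)+(d+2)\hat Cp_{n,T}/(nT)=o_P(1)$. Lemma 7.1(ii) completes the proof of (a).

**Proof of part (b).**

**Step 1: outlying individuals.** There are $k$ and $R_1$ with $D_k(R_1)\le J(R_1)$ and $J(R_1)+D_k(R_1)<c$. We take $k=2$; the other case is the mirror image. Note that $D_2(R_1)<c/2$. Any $R$ slightly above $\max\{R_1,J^{-1}(c/2)\}$ therefore satisfies
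$$J(R)+D_2(R)<c<2J(R),\qquad 2h_2(R)<1.$$
Choose $q'\in(2h_2(R),1)$ such that $c':=J(R)+\frac12\mathrm{kl}(q',q_2(R))<c$.

Put $u=\alpha_{(2)}+R$ and define the nested sets
$$A^*=\{Y\le m(X)+X^\top\beta_0\}\ \subset\ U=\{Y\le u+X^\top\beta_0\}.$$
Let $Q$ be proportional to $P_{(2)}$ on each of $A^*$, $U\setminus A^*$ and $U^c$, with masses $(1-q')/2$, $q'/2$ and $1/2$. Since $P_{(2)}(A^*)=1/2-g_2$ and $P_{(2)}(U)=F(R)$, the Kullback–Leibler divergence of $Q$ from $P_{(2)}$ is $c'$.

Take $\Lambda=T^3$. Let $E$ consist of the samples in $\mathcal O^T$ whose empirical law is within $T^{-1/4}$ of $Q$ on all sets $\{Y\le a+X^\top b\}$. We have $Q(\mathcal O^c)\le CT^{-3/2}$, so $Q^T(E)\to1$. The law of large numbers for the log likelihood ratio under $Q$ then gives $P_{(2)}^T(E)\ge e^{-T(c'+o(1))}$.

Choose $\delta\in(0,R/3)$ with $2J(R-3\delta)>c$, and let $y=u-2\delta$. For large $n$, $u_j>y$ implies $u_j(\beta_0)>u-3\delta$. By Chernoff's bound, the expected number of individuals with the latter property is at most $ne^{-TJ(R-3\delta)}$.

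Lemma 7.3 thus applies for some $\epsilon>0$. Uniformly over $i\in V$, $\mathbb P_i$ converges to $Q$ on the sets $\{Y\le a+X^\top b\}$, and so $u_i\to u$. Lemmas 7.1 and 7.3(i) give
$$\frac1n\sum_{j\ne i}w_{ij}\to H(u)\qquad\text{uniformly over }i\in V. \tag{12}$$

**Step 2: a reduction.** The rest of the argument is deterministic. Suppose that (D) fails on the preceding events for infinitely many $n$, and choose a violating realization and minimizer for each. The minimizer has at most $T$ groups. By Step 1 of Section 7.2, it has a level set $S$ with $\min(|S|,|S^c|)>2N$, and $\ell\le\ell_1$. Pass to a subsequence with $\ell\to\ell_\infty$ and $\hat\beta\to b$.

It suffices to find a fixed $v$ with
$$\#\{j:\hat\alpha_j>v\}\le CN,\qquad \tfrac12-Q(Y\le v+X^\top b)>\ell_\infty H(u). \tag{13}$$
Indeed, (5) and (12) give $s_i\le\ell_\infty H(u)+o(1)$ on $V$, while $\hat\alpha_i\le v$ would give $s_i\ge\frac12-Q(Y\le v+X^\top b)-o(1)$. So $V\subset\{j:\hat\alpha_j>v\}$. Since $CN\le n\Lambda^{-10}$, Lemma 7.3(ii) yields more than $T$ groups, a contradiction.

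**Step 3: the case $\ell_\infty=0$.** Compare the minimizer with the parameter that has slope $\beta_0$, intercept $\alpha_{(2)}$ on $S_0$, and intercept $\alpha_{(1)}$ elsewhere. Lemma 7.4 gives $\mathcal E\le o(1)$, so $b=\beta_0$.

Take $v=\alpha_{(2)}+R/2$. By (9), members of $B$ with $\hat\alpha_j>v$ have $s_j\le\frac12-F(R/2)+o(1)$. Level sets have nonnegative total score, so the first part of (13) holds. The second holds because $v<u$.

**Step 4: the case $\ell_\infty>0$.** Apply Lemma 7.2(ii) to the level sets just above and just below the median of $\hat\alpha$ on $I_k$. It shows that all but $o(n)$ members of $I_k$ share one intercept. These two intercepts are bounded, and we may assume that they converge to $a_1$ and $a_2$. The same lemma shows that, along a subsequence, $S$ is within $o(n)$ of $I_1$ or of $I_2$.

Put $e_k(x)=a_k-\alpha_{(k)}+x^\top(b-\beta_0)$ and $\zeta=\Delta-(a_2-a_1)$. The indicator of each covariate value is a linear function of $Z$. So (5) and (9) give, for each $x$,
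$$\sum_k\mu_k\pi_k(x)\{F(e_k(x))-1/2\}=0,\qquad e_1(x)-e_2(x)=\zeta. \tag{14}$$
It follows that $e_1(x)$ has the sign of $\zeta$. Also $e_2(x)$ is a strictly decreasing function of $\zeta$, equal to $0$ at $\zeta=0$ and to $m(x)-\alpha_{(2)}$ at $\zeta=\Delta$.

If $S$ were close to $I_1$, then $\zeta\ge\Delta$ and $e_1>0$. This would give $s(S)<0$, contrary to (6). Hence $S$ is close to $I_2$ and $\zeta\le\Delta$.

Let $A=\{Y\le a_2+X^\top b\}$ and write $P_{(2)}(A)=1/2-\theta g_2$. We have
$$s(S)/n\to\mu_2\theta g_2,\qquad W(S)\ge n^2\{\mu_1\mu_2/\Delta^2-o(1)\}.$$
By (6), $\theta\ge\ell_\infty/\ell^*>0$. Therefore $0<\zeta\le\Delta$, so that $A^*\subset A\subset U$ and $\theta\le1$. By the definition of $Q$,
$$\frac12-Q(A)=\frac{q'}2\cdot\frac{F(R)-1/2+\theta g_2}{F(R)-1/2+g_2}\ge\frac{\theta q'}2>\theta h_2(R)\ge\ell_\infty H(u).$$
The second part of (13) thus holds for $v$ slightly above $a_2$. The level set at $v$ has $o(n)$ members, and hence at most $2N$ by Lemma 7.2(ii).

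This proves (D). Step 4 of Section 7.2 then gives $\hat K^{IC}=1$ w.h.p. $\square$

**Proof of Lemma 7.4.** From the middle third of $[\alpha_{(1)},\alpha_{(2)}]$ remove the points within $1/n$ of some $u_j$, $j\notin B$. The removed length is at most $2N/n\to0$. The integral of $\sum_{j\notin B}|u_j-y|^{-1}$ over the remainder is at most $CN\log n$, which is $o(n)$ because $\log n=O(T)$. So this sum is $o(n)$ at some point $y_0$ of the middle third.

Let $S_0=\{i:u_i>y_0\}$. Across this cut, $w_{ij}\le|u_i-y_0|^{-1}|u_j-y_0|^{-1}$. Pairs with a member outside $B$ therefore contribute $o(n)\cdot O(n)$. The remaining pairs have $w_{ij}\to\Delta^{-2}$ uniformly. $\square$

**Proof of Lemma 7.5.** We show that each individual with an excessive score has many close neighbours whose scores are not excessive.

*Choice of a margin.* Let $h(y)=\min\{1,\ell^*H(y)\}$, a uniformly continuous function. For small $\eta\ge0$ let
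$$D_k^\eta(R)=\tfrac12\mathrm{kl}_+\big(2\min\{1,h_k(R)\}-\eta,\ q_k(R)+\eta\big).$$
This is lower semicontinuous in $(R,\eta)$, and $D_k^0=D_k$. For sufficiently small $\eta>0$,
$$J(R)+D_k^\eta(R)\le c+\eta,\ \ |R'-R|\le\eta\quad\Longrightarrow\quad J(R')\le c/2-\eta,\ \ D_k^\eta(R')\ge\eta. \tag{15}$$
Otherwise, letting $\eta\to0$ gives a common limit point of $R$ and $R'$ at which $J+D_k\le c$, and at which $J\ge c/2$ or $D_k=0$. In either case $D_k\le J$ there, contradicting $c<c^*$. Fix such an $\eta<1$.

*Probability bounds.* For a small fixed $\xi>0$, let $A^\pm=\{Y\le m(X)+X^\top\beta_0\pm\xi\}$ and
$$\sigma_i=\max\{1/2-\mathbb P_i(A^-),\ \mathbb P_i(A^+)-1/2\}.$$
Since the pooled fit converges, w.h.p. $|s_i|\le\sigma_i\le1/2$ for all $i$. By Chernoff's bound and $J(R)\to\infty$, w.h.p. all $u_i(\beta_0)$ lie in a fixed compact interval.

Let $i\in I_k$ and let $b$ be deterministic with $\|b-\beta_0\|\le CT^{-1/4}$. Let $y$ range over a compact set and put $R=|y-\alpha_{(k)}|$. We claim that, uniformly, the density of $u_i(b)$ at $y$ is $e^{-T(J(R)+o(1))}$, and
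$$P\big(\sigma_i>h(y)-\eta/3\ \big|\ u_i(b)=y\big)\le Ce^{-TD_k^\eta(R)}. \tag{16}$$
The first claim follows from the formula for the density of an order statistic.

For (16), put $U=\{Y\le y+X^\top b\}$. Given $u_i(b)=y$, one observation lies on the boundary of $U$. The others are $\lceil T/2\rceil-1$ independent draws from $P_{(k)}(\cdot\,|\,U)$ and $\lfloor T/2\rfloor$ from $P_{(k)}(\cdot\,|\,U^c)$. Let $N_1$ and $N_2$ count these draws in $U\setminus A^-$ and in $A^+\setminus U$. Then $T\sigma_i\le1+\max(N_1,N_2)$.

For $k=2$, $b=\beta_0$ and $\xi=0$, we have $m(X)<\alpha_{(2)}$, and the two binomial success probabilities are at most
$$E_{(2)}\Big[1-\frac{F(m(X)-\alpha_{(2)})}{F(R)}\Big]=q_2(R)\qquad\text{and}\qquad1-\frac1{2F(R)}\le q_2(R).$$
These bounds hold for either sign of $y-\alpha_{(2)}$, and the case $k=1$ is symmetric. For small $\xi$ and large $T$, both probabilities are therefore at most $q_k(R)+\eta$. The event in (16) requires a success frequency of at least $2h(y)-\eta\ge2\min\{1,h_k(R)\}-\eta$. Chernoff's bound proves (16).

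*Assignment of partners.* Integrate (16) at $b=\beta_0$ and sum over $i$. Since $ne^{-T(c+\eta-o(1))}\to0$, w.h.p. every $i\in I_k$ with $\sigma_i>h(u_i(\beta_0))-\eta/3$ satisfies
$$J(R_i)+D_k^\eta(R_i)\le c+\eta,\qquad R_i=|u_i(\beta_0)-\alpha_{(k)}|. \tag{17}$$

For a given $b$, call $i$ *loose* if $\sigma_i>h(u_i(b))-\eta/4$. Divide the line into bins of length $n^{-1/2}/T$. Consider a bin on which $J\le c/2-\eta$ and $D_k^\eta\ge\eta$, both evaluated at $|y-\alpha_{(k)}|$. The number of $i\in I_k$ with $u_i(b)$ in this bin is binomial with mean $\nu\ge e^{\eta T/2}$. By (16), the number of loose ones is binomial with mean at most $C\nu e^{-\eta T}$.

Except with probability $2e^{-\nu/(8T)}$, the first count is at least $\nu/2$ and the second is at most $\nu/(4T)$. There are only $e^{O(T)}$ such bins and points $b\in n^{-1}\mathbb Z^d$ with $\|b-\beta_0\|\le CT^{-1/4}$. So these bounds hold for all of them w.h.p.

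Now take $b$ to be the lattice point nearest to $\check\beta$. Then
$$\max_i|u_i(b)-u_i|\le C/n,\qquad \max_i|u_i(b)-u_i(\beta_0)|\to0.$$
Every loose individual satisfies (17), so by (15) it lies in a bin of the kind just considered. We can therefore assign to each loose $i$ a set of $T$ partners from its own group and bin. The partners are not loose, and the sets are disjoint.

Each partner $j$ has $|u_i-u_j|\le2n^{-1/2}/T$, so $\ell w_{ij}/n\ge1$ for large $T$. A loose individual has $h(u_i(b))\le3/4$, so its bin is bounded away from $\alpha_{(1)}$ and $\alpha_{(2)}$. Hence no partner belongs to $B$.

*The cut inequality.* Let $0<|S|\le2N$. For $i\in S$ that is not loose, Lemma 7.1 gives
$$\frac\ell n\sum_{j\in B\setminus S}w_{ij}\ge h(u_i)-o(1)\ge|s_i|+\eta/5.$$
Let $n_1$ be the number of such $i$. Let $n_2$ be the number of loose members of $S$ with a partner outside $S$. At most $n_1/T$ loose members have all their partners in $S$. The edges to partners are distinct from the edges to $B$, so
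$$\frac\ell nW(S)-\sum_{i\in S}|s_i|\ge\Big(\frac\eta5-\frac1{2T}\Big)n_1+\frac{n_2}2.$$
Since $S$ is nonempty, $n_1+n_2>0$, and the right side is positive. $\square$

### 7.4. Proof of Corollary 5.1

As $\pi\to0$, (3) gives $m(1)\to\alpha_{(2)}$, $m(0)\to\alpha_{(1)}$ and $g_1=g_2\sim\pi(2F(\Delta)-1)$. Put $R_0=\{g_1\Delta^2/f(0)\}^{1/3}$. For fixed $\theta>0$,
$$2h_k(\theta R_0)\sim2f(0)R_0/\theta^2,\qquad q_k(\theta R_0)\sim2f(0)R_0\theta,\qquad J(\theta R_0)\sim2f(0)^2R_0^2\theta^2.$$
If $\theta>1$, then $D_k(\theta R_0)=0$ for small $\pi$. If $\theta<1$, then $D_k(\theta R_0)$ is of order $R_0$, and by monotonicity no $R\le\theta R_0$ meets the constraint in (4). Hence $c^*\sim2f(0)^2R_0^2$, which is the stated formula.

Choose $\pi$ so small that $c^*<J(r/2)$ and $m(1)-m(0)>\Delta-r$, and take $c\in(c^*,J(r/2))$. By Chernoff's bound, $\max_i|u_i(\beta_0)-\alpha_{0i}|\le r/2$ w.h.p. Consistency of $\check\beta$ and Theorem 3.3(b) give the remaining claims. $\square$
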